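# Sharp R-Orders for the Inexact Quasi-Newton Affine-Scaling Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the superlinear convergence of the quasi-Newton affine-scaling interior-point algorithm can be strengthened to an order of convergence. We consider linearly convergent runs with bounded Hessian approximations. The solution is regular and strictly complementary, satisfies the second-order sufficient conditions, and has $p$ degrees of freedom. The centering parameter, the residuals, and the step length obey tolerances under which exact Hessians give q-order $\nu\in(1,2]$. If the approximations retain the last $p$ secant equations, the r-order is at least $\nu^{1/(p+2)}$, whatever the number of variables. Examples show that this value is attained for every $p$, and that with $p-1$ secant equations convergence can remain linear. For the PSB, DFP, and BFGS updates, the worst-case r-order is exactly $\nu^{1/2}$, $\nu^{1/3}$, and $1$ for $p=0$, $p=1$, and $p\ge2$. Order can also be lost with exact linear solves. On a two-variable problem, from an open set of starting points, quadratic centering gives these updates the r-order $((21+\sqrt{57})/2)^{1/7}\approx1.462$, while cubic centering gives the golden ratio.

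**Keywords:** interior-point methods, affine scaling, quasi-Newton methods, r-order, lower bounds

## 1. Introduction

An interior-point method perturbs Newton's method by adding a centering term and shortening the step, and often by solving the linear system inexactly. When second derivatives are available, it is well understood how small these perturbations should be. In a quasi-Newton method they have a second effect, because they alter the steps from which the Hessian is learned.

Affine-scaling Newton methods for simple bounds are due to Coleman and Li [3]. Vicente [16] analyzed their extension to general nonlinear programs, with inexact solves and approximate Hessians. He obtained q-quadratic convergence for exact Hessians, and q-linear and q-superlinear results for quasi-Newton matrices along the lines of [1, 6]. Martinez et al. [12] and Yamashita and Yabe [18] proved corresponding results for primal-dual methods. Heinkenschloss et al. [9] and Kanzow and Klug [10] removed the strict complementarity assumption for bound-constrained problems. For secant approximations, this theory stops at superlinear convergence.

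More is known in the absence of constraints. A residual bounded by the $\nu$-th power of the error, $1<\nu\le2$, gives Newton's method q-order $\nu$ (Dembo et al. [5]). The scalar secant method has order $(1+\sqrt5)/2$. In $n$ variables, $2n$-step quadratic convergence was proved by Gay [7] for Broyden's method and, under assumptions on the matrices, by Khalfan et al. [11] for the symmetric rank-one update. The explicit superlinear rates of Rodomanov and Nesterov [15] do not imply an r-order above one. Negative results for variable metric methods include those of Yuan [19] and Xu and Hu [17].

For constrained problems, Powell [13] showed that accurate curvature along the constraints gives two-step superlinear convergence. The examples of Byrd [2] and Yuan [20] show that reduced Hessian methods may need both steps.

We know of no sharp order of convergence for a quasi-Newton interior-point method, and our purpose is to provide such orders for the algorithm of [16]. We keep the assumptions of [16] on the solution, impose tolerances with exponent $\nu\in(1,2]$, and consider linearly convergent runs with bounded matrices. The answer depends on the number $p$ of degrees of freedom and not on the size of the problem. Retaining $p$ secant equations guarantees the r-order $\nu^{1/(p+2)}$ and no more. In particular, with one degree of freedom and the tolerances that make Newton's method quadratic, the worst-case r-order of BFGS is $2^{1/3}\approx1.26$. The extremal examples exploit the permitted residuals, so we also give an example with exact solves in which centering alone lowers the order.

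Section 2 describes the algorithm and the runs under study. Section 3 collects the technical results. The bound and the examples are presented in Section 4.

## 2. The affine-scaling interior-point algorithm

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge0, \tag{1}$$

with $n$ variables and $m$ equality constraints, $0\le m<n$.

### 2.1. Assumptions

Let $\ell(x,\lambda)=f(x)+\lambda^\top g(x)$, $w=(x,\lambda)$, and $z=\nabla_x\ell(w)$. Given a Karush-Kuhn-Tucker pair $w_*=(x_*,\lambda_*)$, let $\mathcal A=\{i:(x_*)_i=0\}$, let $\mathcal I$ be its complement, and put

$$H_*=\nabla^2_{xx}\ell(w_*),\qquad T=\{d:\nabla g(x_*)^\top d=0,\ d_{\mathcal A}=0\},\qquad N=T^\perp .$$

**Assumption 2.1**

1. Near $x_*$, the functions $f$ and $g$ have Lipschitz continuous second derivatives.
2. The gradients of the equality constraints and of the active bounds are linearly independent at $x_*$.
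3. We have $(z_*)_i>0$ for $i\in\mathcal A$, and $H_*$ is positive definite on $T$.

The number of *degrees of freedom* is $p=\dim T=n-m-|\mathcal A|$. The orthogonal projectors onto $T$ and $N$ are denoted by $P_T$ and $P_N$.

### 2.2. Algorithm and notation

Define diagonal matrices $D$ and $E$ by $D_{ii}^2=x_i$ if $z_i\ge0$, $D_{ii}^2=1$ if $z_i<0$, and $E_{ii}=\max\{z_i,0\}$. Let $F(w)=(D^2z,g(x))$, $X=\operatorname{diag}(x)$, and $e=(1,\dots,1)^\top$. A subscript $k$ refers to iteration $k$.

**Algorithm 2.1** (Vicente [16]). Start from $w_0$ with $x_0>0$. For $k=0,1,\dots$:

1. Given a symmetric matrix $H_k$ and $\mu_k>0$, compute $\Delta w_k$ satisfying
$$\begin{aligned}(D_k^2H_k+E_k)\Delta x_k+D_k^2\nabla g_k\Delta\lambda_k&=-D_k^2z_k+\mu_ke+r_k^1,\\ \nabla g_k^\top\Delta x_k&=-g_k+r_k^2,\end{aligned}\tag{2}$$
where $r_k=(r_k^1,r_k^2)$ is the residual.
2. Given $\tau_k\in(0,1]$, let $\alpha_k=\tau_k\min\big(\{1\}\cup\{-(x_k)_i/(\Delta x_k)_i:(\Delta x_k)_i<0\}\big)$.
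3. Let $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$.

Norms are Euclidean unless indicated, and $a\asymp b$ means that $a=\mathcal O(b)$ and $b=\mathcal O(a)$. We write

$$\omega_k=\|w_k-w_*\|,\qquad d_k=x_k-x_*,\qquad s_k=x_{k+1}-x_k,\qquad B_k=H_k-H_*.$$

The *r-order* of a convergent run is $\liminf_k(\log(1/\omega_k))^{1/k}$.

The linear map

$$J(d,l)=\big(d_{\mathcal A},\ (H_*d+\nabla g(x_*)l)_{\mathcal I},\ \nabla g(x_*)^\top d\big)$$

is nonsingular. Indeed, $J(d,l)=0$ gives $d\in T$ and $d^\top H_*d=0$, so $d=0$, and then $l=0$ by linear independence. Dividing the active components of $F(w)$ by $z_i$ and the inactive ones by $D_{ii}^2$ produces $J(w-w_*)+\mathcal O(\|w-w_*\|^2)$. Hence $\|F_k\|\asymp\omega_k$ near $w_*$.

### 2.3. Inexactness

Fix $\nu\in(1,2]$. An infinite run of Algorithm 2.1 with $x_k>0$ is called *admissible* if $\{H_k\}$ is bounded, $0<\omega_k\to0$, $\omega_{k+1}=\mathcal O(\omega_k)$, and

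$$\mu_k+\|r_k\|=\mathcal O(\|F_k\|^\nu),\qquad 1-\tau_k+\|X_k^{-1}r_k^1\|=\mathcal O(\|F_k\|^{\nu-1}). \tag{3}$$

For $\nu=2$, these are the tolerances of the quadratic convergence result [16, Theorem 4.3]. Under (3), [16, Theorem 4.1] gives q-linear convergence whenever $(w_0,H_0)$ is close to $(w_*,H_*)$ and the matrices have the bounded deterioration property. Our proofs use only the definition of admissibility.

### 2.4. Secant equations

In an admissible run,

$$y_k:=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})=H_*s_k+\mathcal O(\omega_k\|s_k\|).$$

We say that the run has *memory* $M$ if $\|H_ks_j-y_j\|=\mathcal O(\|F_j\|^\nu)$ for $\max\{0,k-M\}\le j<k$. Equivalently, for these indices,

$$\|B_ks_j\|=\mathcal O(\omega_j^\nu). \tag{4}$$

Memory $0$ is no restriction. The following updates, which are skipped if $s=0$, satisfy $H_+s=y$ and therefore give memory $1$. With $\varrho=y-Hs$, they are

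$$\begin{aligned}
\text{PSB:}\quad&H_+=H+\frac{\varrho s^\top+s\varrho^\top}{s^\top s}-\frac{\varrho^\top s}{(s^\top s)^2}ss^\top,\\
\text{DFP:}\quad&H_+=\Big(I-\frac{ys^\top}{y^\top s}\Big)H\Big(I-\frac{sy^\top}{y^\top s}\Big)+\frac{yy^\top}{y^\top s},\\
\text{BFGS:}\quad&H_+=H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{y^\top s}.
\end{aligned}$$

Any fixed memory can be obtained from first derivatives. For instance, let $H_{k+1}$ be the Frobenius projection of $H_k$ onto the symmetric matrices $H$ such that

$$\|Hs_j-y_j\|\le\kappa(\|F_j\|+\|F_{j+1}\|)\|s_j\|,\qquad k-M<j\le k.$$

For large $\kappa$ and iterates near $w_*$, this convex set contains $H_*$, so $\|B_{k+1}\|_F\le\|B_k\|_F$.

Another instance is the symmetric rank-one update $H_+=H+\varrho\varrho^\top/\varrho^\top s$, when $|\varrho_k^\top s_k|\ge c\|\varrho_k\|\|s_k\|>0$ throughout an admissible run. As in Conn et al. [4], one then has $\|B_{k+1}s_j\|\le(1+1/c)\|B_ks_j\|+\mathcal O(\omega_k\|s_j\|)$, which gives (4) for every fixed $M$.

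## 3. Technical lemmas

The first lemma shows that the iterates approach $x_*+T$ quickly, whatever the matrices $H_k$. Its step length estimate adapts [16, Lemma 3.1].

**Lemma 3.1.** *Under Assumption 2.1, every admissible run satisfies*

$$\|P_Nd_{k+1}\|=\mathcal O(\omega_k^\nu),\qquad \omega_{k+1}=\mathcal O(\|B_ks_k\|+\omega_k^\nu).$$

**Proof:** Let $k$ be large, and omit this subscript. For $i\in\mathcal A$, row $i$ of (2) is

$$z_i(x_i+\Delta x_i)=\mu+r_i^1-x_i(H\Delta x+\nabla g\,\Delta\lambda)_i. \tag{5}$$

If $\alpha<\tau$, then $-\alpha\Delta x_i=\tau x_i$ for some $i$. This index is active, because $s_k\to0$ and $\tau_k\to1$. Multiplying (5) by $\alpha/(x_iz_i)$ and using $\mu>0$, we get

$$\tau\le\alpha+\mathcal O(\|s\|+\|\Delta\lambda\|+\|X^{-1}r^1\|).$$

In all cases, therefore, $1-\alpha_k=\mathcal O(\omega_k^{\nu-1})$. It follows that $\Delta w_k=\mathcal O(\omega_k)$ and $w_k+\Delta w_k=w_{k+1}+\mathcal O(\omega_k^\nu)$.

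Now (5) gives $(d_{k+1})_{\mathcal A}=\mathcal O(\omega_k^\nu)$. A Taylor expansion in the second equation of (2) gives $\nabla g(x_*)^\top d_{k+1}=\mathcal O(\omega_k^\nu)$. This proves the first estimate.

For $i\in\mathcal I$, the entry $D_{ii}^2$ is bounded away from zero and $E_{ii}=\mathcal O(\omega_k)$. Expanding row $i$ of (2) yields

$$\big(H_*d_{k+1}+\nabla g(x_*)(\lambda_{k+1}-\lambda_*)\big)_i=-(B_ks_k)_i+\mathcal O(\omega_k^\nu).$$

The second estimate follows from the nonsingularity of $J$. □

In particular, an admissible run is q-superlinear if $B_k\to0$, and has q-order at least $\nu$ if exact Hessians are used.

Most of our examples are runs on the problem

$$\text{minimize }\tfrac12\|x-e\|^2\quad\text{subject to}\quad x_i=1\ \ (p<i\le p+m),\quad x\ge0, \tag{6}$$

where $p\ge1$ and $n=p+m$. It satisfies Assumption 2.1 with $x_*=e$, $\lambda_*=0$, and $H_*=I$. The spaces $T$ and $N$ correspond to the first $p$ and the last $m$ coordinates. We identify $\lambda$ with a vector in $N$.

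**Lemma 3.2.** *Let $d_k\in\mathbb R^n$, $\lambda_k\in N$, and bounded symmetric matrices $B_k$ be given, and put $s_k=d_{k+1}-d_k$. Suppose that $0<\omega_k\le1/2$, $\omega_k\to0$, $\omega_{k+1}=\mathcal O(\omega_k)$, and*

$$\|d_{k+1}+\lambda_{k+1}+B_ks_k\|+\|P_Nd_{k+1}\|=\mathcal O(\omega_k^\nu). \tag{7}$$

*Then these data form an admissible run on (6), with $\tau_k=1$ and $\mu_k=\|F_k\|^\nu$.*

**Proof:** Take $\Delta w_k=w_{k+1}-w_k$. Since $x_{k+1}>0$, we have $\alpha_k=1$. The residuals in (2) are

$$r_k^1=D_k^2(d_{k+1}+\lambda_{k+1}+B_ks_k)+E_ks_k-\mu_ke,\qquad r_k^2=P_Nd_{k+1}.$$

As $E_ks_k=\mathcal O(\omega_k^2)$ and $x_k\ge e/2$, the conditions (3) hold. □

On quadratic programs with $H_*=I$, the three classical updates can be treated together.

**Lemma 3.3.** *Let $H=I+B$ be symmetric with $\|B\|\le1/2$, and let $y=s\neq0$. Put $\hat s=s/\|s\|$ and $P=I-\hat s\hat s^\top$. Then $H_+-I$ equals*

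$$U(B,s)=P\Big(B-\psi\frac{B\hat s\hat s^\top B}{1+\hat s^\top B\hat s}\Big)P,$$

*where $\psi=0$ for PSB and DFP, and $\psi=1$ for BFGS. Consequently:*

1. *$U(B,s)=PBP+\mathcal O(\|B\|^2)$ and $\operatorname{rank}U(B,s)\le\operatorname{rank}B$. As a function of $\hat s$, the matrix $U(B,s)$ is Lipschitz continuous with constant $\mathcal O(\|B\|)$.*
2. *Let $B=\beta aa^\top$ with $\beta>0$ and $\|a\|=1$, and let $\vartheta\in(0,\pi/2]$ be the angle between the lines spanned by $a$ and $s$. Then $U(B,s)=\beta_+a_+a_+^\top$, where $a_+\in\operatorname{span}\{a,s\}$ is a unit vector orthogonal to $s$ and*
$$\beta_+=\frac{\beta\sin^2\vartheta}{1+\psi\beta\cos^2\vartheta}. \tag{8}$$

**Proof:** For PSB and DFP, substituting $y=s$ gives $H_+=I+PBP$. For BFGS, the symmetric matrix $G=H-H\hat s\hat s^\top H/\hat s^\top H\hat s$ annihilates $s$. Thus $G=PGP$, and the formula follows from $PH\hat s=PB\hat s$. The two consequences are read off the formula, using $\|Pa\|=\sin\vartheta$ for the second. □

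The last lemma concerns a recurrence that will describe the logarithms of the errors when the linear systems are solved exactly. Put

$$\rho=\Big(\frac{21+\sqrt{57}}2\Big)^{1/7}.$$

**Lemma 3.4.** *Let $(l_{-1},l_0,l_1)=(2,3,3)$ and, for $k\ge1$,*

$$l_{k+1}=\min\{\,l_k+l_{k-1},\ \ l_k-2l_{k-1}+4l_{k-2},\ \ l_{k-1}+2l_{k-2}\,\}. \tag{9}$$

*Then the following statements hold.*

1. *$l_k\asymp\rho^k$, and $6/5\le l_{k+1}/l_k\le7/4$ for $k\ge1$.*
2. *There is $c>0$ such that, for every $k\ge1$, one linear form in (9) is smaller than the other two by at least $cl_k$.*
3. *Let $A_k$ be the $3\times3$ companion matrix of the form selected at step $k$. Then $\|A_{k+j-1}\cdots A_k\|=\mathcal O(\rho^j)$, uniformly in $k$.*

**Proof:** The terms $l_2,\dots,l_7$ are $5,8,10,14,24,34$, and each minimum is attained by only one form. Thus $(l_5,l_6,l_7)$ is proportional to $(1,1+\theta,1+2\theta)$ with $\theta=5/7$.

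Starting from such a triple with any $\theta\in[2/3,5/7]$, the next seven steps are given below. In each row, the boxed entry is the strict minimum on the whole interval.

| Step | First form | Second form | Third form |
|---|---|---|---|
| 1 | $2+3\theta$ | $\boxed{3}$ | $3+\theta$ |
| 2 | $4+2\theta$ | $\boxed{5}$ | $3+4\theta$ |
| 3 | $8$ | $3+8\theta$ | $\boxed{5+4\theta}$ |
| 4 | $10+4\theta$ | $\boxed{7+4\theta}$ | $11$ |
| 5 | $12+8\theta$ | $\boxed{17-4\theta}$ | $15+4\theta$ |
| 6 | $\boxed{24}$ | $23+4\theta$ | $17+12\theta$ |
| 7 | $41-4\theta$ | $18+24\theta$ | $\boxed{31+4\theta}$ |

The last three terms form the triple $(17-4\theta)(1,1+\theta_+,1+2\theta_+)$, where $\theta_+=(7+4\theta)/(17-4\theta)$. The map $\theta\mapsto\theta_+$ sends $[2/3,5/7]$ into itself, with derivative between $0$ and $1/2$. Its iterates converge geometrically to $\theta_*=(13-\sqrt{57})/8$, and $17-4\theta_*=\rho^7$. Together with the table, this proves the first two statements.

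The product of the seven companion matrices is

$$\begin{pmatrix}20&-2&-1\\32&-16&8\\44&-30&17\end{pmatrix}.$$

Its characteristic polynomial is $\zeta(\zeta^2-21\zeta+96)$, with the simple roots $0$ and $(21\pm\sqrt{57})/2$. This proves the third statement. □

We will also use the elementary implication

$$L_{j+1}=\nu L_j+\mathcal O(j+1)\quad\Longrightarrow\quad L_j=\nu^j(L_0+\mathcal O(1)), \tag{10}$$

obtained by dividing by $\nu^{j+1}$ and summing.

## 4. Local convergence

We begin with the guaranteed order. The dimension count in its proof goes back to the analyses of projected and rank-one updates [8, 11]. Lemma 3.1 allows us to carry it out in $T$ rather than in $\mathbb R^n$. No linear independence of the steps is assumed.

**Theorem 4.1.** *Under Assumption 2.1, every admissible run with memory $p$ satisfies*

$$\omega_{k+p+2}=\mathcal O(\omega_k^\nu).$$

*Hence its r-order is at least $\nu^{1/(p+2)}$.*

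**Proof:** Suppose instead that $\omega_k^\nu=o(\omega_{k+p+2})$ along a subsequence. All estimates below are taken along it. For $1\le j\le p+1$, put $t_j=P_Ts_{k+j}$. Lemma 3.1, (4), and the boundedness of $\{B_k\}$ give

$$s_{k+j}-t_j=\mathcal O(\omega_k^\nu),\qquad B_{k+j}t_i=\mathcal O(\omega_k^\nu)\quad(1\le i<j). \tag{11}$$

Let $\tilde t_j$ be the component of $t_j$ orthogonal to $t_1,\dots,t_{j-1}$. We claim that $t_j-\tilde t_j$ is a combination of $t_1,\dots,t_{j-1}$ with bounded coefficients, and that $\omega_{k+j+1}=\mathcal O(\|\tilde t_j\|)$.

Assume both claims for the indices below $j$. The Gram-Schmidt process gives $t_j-\tilde t_j=\sum_{i<j}c_i\tilde t_i$, where

$$|c_i|\le\frac{\|t_j\|}{\|\tilde t_i\|}=\mathcal O\Big(\frac{\omega_{k+j}}{\omega_{k+i+1}}\Big)=\mathcal O(1).$$

This proves the first claim for $j$. By (11), we then have $B_{k+j}s_{k+j}=B_{k+j}\tilde t_j+\mathcal O(\omega_k^\nu)$, and Lemma 3.1 yields

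$$\omega_{k+j+1}=\mathcal O(\|\tilde t_j\|+\omega_k^\nu).$$

Since $\omega_k^\nu=o(\omega_{k+p+2})$ and $\omega_{k+p+2}=\mathcal O(\omega_{k+j+1})$, the second claim follows.

Thus $\tilde t_1,\dots,\tilde t_{p+1}$ are nonzero orthogonal vectors in a space of dimension $p$, which is impossible. The bound on the r-order follows by taking logarithms. □

The next theorem shows that neither the order nor the memory in Theorem 4.1 can be improved. The case $p=0$ is included in Theorem 4.3. In both examples $\|B_k\|$ is nonincreasing, so the bounded deterioration property of [16] holds.

**Theorem 4.2.** *Let $p\ge1$ and $\nu\in(1,2]$, and consider problem (6) with $m=2$.*

1. *There is an admissible run of r-order exactly $\nu^{1/(p+2)}$ in which every $H_k$ satisfies the last $p$ secant equations exactly and $\|B_k\|$ decreases to zero.*
2. *For every $\delta>0$, there is an admissible run in which every $H_k$ satisfies the last $p-1$ secant equations exactly, $\|B_k\|$ is a constant below $\delta$, and $\omega_{k+1}/\omega_k$ is a positive constant.*

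**Proof:** *Part 1.* Let $u_0,u_1$ be an orthonormal basis of $N$, and $u_2,\dots,u_{p+1}$ one of $T$. Extend this sequence with period $n=p+2$. Fix $0<\beta<1/(3p+3)$ and put $\beta_k=\beta^{k+1}$.

We take $d_k=\sigma_ku_k$, where $\sigma_0>0$ is small, $\lambda_0=\sigma_0^{1/\nu}u_0$, and

$$(\sigma_{k+1},\lambda_{k+1})=\begin{cases}\big((\beta_k\sigma_k)^\nu,\ \beta_k\sigma_ku_{k+1}\big)&\text{if } n \text{ divides } k+1,\\ (\beta_k\sigma_k,\ 0)&\text{otherwise.}\end{cases}$$

The matrices are defined by

$$h_k=\sum_{j=\max\{0,k-p\}}^k\frac{\sigma_k}{\sigma_j}u_j,\qquad B_k=\beta_k\Big(u_{k+1}h_k^\top+h_ku_{k+1}^\top+\frac{\sigma_{k+1}}{\sigma_k}h_kh_k^\top\Big).$$

Any $p+2$ consecutive vectors $u_j$ are orthonormal. Hence, for $\max\{0,k-p\}\le j<k$, the step $s_j$ is orthogonal to both $h_k$ and $u_{k+1}$, and $H_ks_j=s_j=y_j$. Moreover, $h_k^\top s_k=-\sigma_k$ and $u_{k+1}^\top s_k=\sigma_{k+1}$, so

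$$B_ks_k=-\beta_k\sigma_ku_{k+1}.$$

Since $\beta_k\le\|B_k\|\le3(p+1)\beta_k$, the norms $\|B_k\|$ decrease to zero. Also $\omega_{k+1}\le2\beta_k\omega_k$.

It remains to check (7), according to the residue of $k+1$ modulo $n$.

- For the residues $2,\dots,p+1$, the left side of (7) vanishes.
- For the residue $0$, it equals $2\sigma_{k+1}\le2\sigma_k^\nu$.
- For the residue $1$, it equals $\sigma_{k+1}\le\sigma_k=\|\lambda_k\|^\nu$.

By Lemma 3.2, the run is admissible. Implication (10) gives $\log(1/\sigma_{jn})=\mathcal O(\nu^j)$. As $\omega_k\ge\sigma_k$, the r-order is at most $\nu^{1/n}$, and Theorem 4.1 gives equality.

*Part 2.* Fix $0<\beta<\min\{1,\delta/p\}$. Let $R$ be the matrix of order $p+1$ with zero diagonal and $R_{ij}=\beta^{|i-j|-1}$ for $i\ne j$. Its largest eigenvalue $\chi$ lies in $[1,p]$.

The matrix $I-R/\chi$ is positive semidefinite and singular, so it is the Gram matrix of unit vectors $u_0,\dots,u_p\in T$. The first $p$ and the last $p$ of these vectors have equal Gram matrices. There is thus an orthogonal map $Q$ of $T$ with $Qu_j=u_{j+1}$ for $j<p$.

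Put $d_k=\sigma\beta^kQ^ku_0$ and $\lambda_k=0$, with $0<\sigma\le1/2$. For $\max\{0,k-p+1\}\le j\le k$,

$$d_{k+1}^\top d_j=-\sigma^2\beta^{2k+1}/\chi ,$$

which does not depend on $j$. Hence $d_{k+1}$ is orthogonal to the $p-1$ steps that precede $s_k$, while $d_{k+1}^\top s_k=\sigma^2\beta^{2k+1}(\beta+1/\chi)$. The matrix

$$B_k=-\frac{d_{k+1}d_{k+1}^\top}{d_{k+1}^\top s_k}$$

annihilates those steps and makes the left side of (7) zero. Its norm is $\beta/(\beta+1/\chi)<\delta$, and $\omega_{k+1}=\beta\omega_k$. □

The matrices in Theorem 4.2 were designed for the purpose. We now show that the classical updates themselves attain the bound of Theorem 4.1 whenever their memory suffices.

**Theorem 4.3.** *Fix $\nu\in(1,2]$, $p\ge0$, and one of the updates PSB, DFP, and BFGS. Consider all admissible runs with this update, on all problems that satisfy Assumption 2.1 with $p$ degrees of freedom. The smallest r-order among these runs is*

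$$\nu^{1/2}\ \text{ if }p=0,\qquad \nu^{1/3}\ \text{ if }p=1,\qquad 1\ \text{ if }p\ge2.$$

*It is attained on a strictly convex quadratic program by a run with $H_k\to H_*$.*

**Proof:** No run has a smaller r-order, by Theorem 4.1 and because every r-order is at least one. We construct runs that attain these values.

*Case $p=0$.* Minimize $x_1+\frac12x_1^2+\frac12(x_2-1)^2$ subject to $x_2=1$ and $x\ge0$. Here $x_*=(0,1)$, $\lambda_*=0$, and $H_*=I$. Define

$$\sigma_1=\sigma_0^{\sqrt\nu},\qquad\sigma_{k+2}=(3^{-k}\sigma_k)^\nu,\qquad d_k=\begin{cases}\sigma_k(1,0)^\top&k\text{ even},\\ \sigma_k(1,1)^\top&k\text{ odd}.\end{cases}$$

By (10), $\log(1/\sigma_k)=\nu^{k/2}(\log(1/\sigma_0)+\mathcal O(1))$. For small $\sigma_0$, the ratios $\sigma_{k+1}/\sigma_k$ and $\sigma_k^2/\sigma_{k+1}$ are therefore uniformly small. In particular, $s_k$ is nearly parallel to $d_k$.

Start from $B_0=\beta_0a_0a_0^\top$, with $a_0=(1,-1)^\top/\sqrt2$ and small $\beta_0>0$. By Lemma 3.3, $B_k=\beta_ka_ka_k^\top$, where $a_k$ is close to $\pm a_0$ for even $k$ and to $\pm(0,1)^\top$ for odd $k$. All the angles in (8) are close to $\pi/4$, so $1/3\le\beta_{k+1}/\beta_k\le2/3$.

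Set $\lambda_0=0$ and $\lambda_{k+1}=-(B_ks_k)_2$. Then $|\lambda_{k+1}|\asymp\beta_k\sigma_k$, which implies $\omega_{k+1}=\mathcal O(\omega_k)$ and $\sigma_{k+1}=\mathcal O(\omega_k^\nu)$. Take $\tau_k=1$ and $\Delta w_k=w_{k+1}-w_k$. The first row of (2) holds with zero residual for

$$\mu_k=(1+\sigma_k)\sigma_{k+1}+\sigma_k(H_ks_k)_1 .$$

This number is positive and is $\mathcal O(\sigma_{k+1})$. As in the proof of Lemma 3.2, the other two residuals are $\mathcal O(\sigma_{k+1}+\omega_k^2)$. The run is thus admissible. Since $\omega_k\ge\sigma_k$, its r-order is at most $\sqrt\nu$.

*Case $p=1$.* We use (6) with $m=3$, and let the unit vector $v$ span $T$. The run is built in cycles of three iterations. Within a cycle, the iterates are numbered $0,1,2,3$, and iterate $3$ begins the next cycle. The idea is to steer the updates so that the third step leaves a large error in $\lambda$ and almost none in $x$.

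Let $\delta>0$ be small. The constants in the estimates for one cycle depend neither on $\delta$ nor on the cycle. At the start of a cycle we require an orthonormal basis $b,b',c$ of $N$ and numbers $0<\beta,\sigma\le\delta$ and $|\xi|\le1$ such that

$$\begin{gathered}\operatorname{rank}B_0\le2,\qquad\|B_0-\beta(bc^\top+cb^\top+\xi bb^\top)\|\le\delta\beta,\\ d_0=-\sigma(v+c+3b+b'),\qquad\|\lambda_0\|\asymp\sigma^{1/\nu}.\end{gathered}\tag{12}$$

For the first cycle we simply choose such data.

For a parameter $|\theta|\le1/2$, set

$$d_1=-\sigma(3b+b'+\theta v),\qquad\lambda_1=0.$$

Then $s_0=\sigma(c+(1-\theta)v)$ is orthogonal to $b$. Lemma 3.3 gives

$$B_1=\beta\big(ab^\top+ba^\top+\xi bb^\top+\mathcal O(\delta)\big),\qquad a=\tfrac12(c-v)+\mathcal O(|\theta|),$$

where $a$ is the projection of $c$ onto $s_0^\perp$. Next set

$$d_2=tv,\qquad t=\frac{v^\top B_1d_1}{1+v^\top B_1v},\qquad\lambda_2=-P_NB_1s_1.$$

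This choice makes the left side of (7) vanish at step $1$. Since $t=\mathcal O(\beta\sigma)$, we have $s_1=\sigma(3b+b'+(\theta+\mathcal O(\delta))v)$. Projecting $a$ and $b$ onto $s_1^\perp$, we obtain

$$B_2=\beta\big(\tilde a\tilde b^\top+\tilde b\tilde a^\top+\xi\tilde b\tilde b^\top+\mathcal O(\delta)\big),$$

where

$$\tilde a=\tfrac12(c-v)+\mathcal O(|\theta|+\delta),\qquad\tilde b=\tfrac1{10}(b-3b'-3\theta v)+\mathcal O(\theta^2+\delta).$$

It follows that

$$v^\top B_2v=\beta\big(\tfrac3{10}\theta+\mathcal O(\theta^2+\delta)\big).$$

The left side is continuous in $\theta$. By the intermediate value theorem, we can fix $\theta=\mathcal O(\delta)$ so that $v^\top B_2v=0$, that is, $B_2v\in N$.

Write $\bar b=(b-3b')/10$, so that $\|\bar b\|^2=1/10$. For the chosen $\theta$,

$$t=\beta\sigma\big(\tfrac32+\mathcal O(\delta)\big),\qquad B_2v=\beta\big(-\tfrac12\bar b+\mathcal O(\delta)\big),$$

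and

$$\hat B:=U(B_2,v)=\beta\big(\tfrac12(\bar bc^\top+c\bar b^\top)+\xi\bar b\bar b^\top+\mathcal O(\delta)\big).$$

The matrix $\hat B$ annihilates $v$ and has rank at most two. By the last formula, it has two nonzero eigenvalues, with product $-\beta^2(1/40+\mathcal O(\delta))$ and sum $\beta(\xi/10+\mathcal O(\delta))$. Its range therefore contains a unit vector $c_+$ with $c_+^\top\hat Bc_+=0$. Completing $c_+$ to an orthonormal basis $b_+,c_+$ of the range, with a suitable sign of $b_+$, we get

$$\hat B=\beta_+(b_+c_+^\top+c_+b_+^\top+\xi_+b_+b_+^\top),$$

where

$$\beta_+=\beta\big(40^{-1/2}+\mathcal O(\delta)\big),\qquad\xi_+=\sqrt{2/5}\,\xi+\mathcal O(\delta).$$

For small $\delta$, we have $\beta/7\le\beta_+\le\beta/6$ and $|\xi_+|\le1$.

Complete the basis of $N$ with a vector $b'_+$, and finish the cycle by setting

$$\sigma_+=(\beta^2\sigma)^\nu,\qquad d_3=-\sigma_+(v+c_++3b_++b'_+),\qquad\lambda_3=tB_2v.$$

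Then $\|\lambda_3\|\asymp\beta^2\sigma=\sigma_+^{1/\nu}$. The angle between $s_2=d_3-tv$ and the line $T$ is

$$\mathcal O\big(\sigma_+/(\beta\sigma)\big)=\mathcal O(\delta^{3\nu-2})=o(\delta).$$

By Lemma 3.3, the matrix $B_3=U(B_2,s_2)$ has rank at most two and, for small $\delta$, satisfies $\|B_3-\hat B\|\le\delta\beta_+$. Thus (12) holds for the next cycle.

The four errors in a cycle satisfy

$$\omega_0\asymp\sigma^{1/\nu},\qquad\omega_1\asymp\sigma,\qquad\omega_2\asymp\beta\sigma,\qquad\omega_3\asymp\beta^2\sigma.$$

The left side of (7) is $\mathcal O(\sigma)$ at step $0$ and zero at step $1$. At step $2$ it is $\mathcal O(\sigma_+)$, because $d_3+\lambda_3+B_2s_2=(I+B_2)d_3$. Lemma 3.2 shows that the run is admissible.

Finally, let $L_j$ be the value of $\log(1/\sigma)$ in cycle $j$. Then $L_{j+1}=\nu L_j+\mathcal O(j+1)$, so $L_j=\mathcal O(\nu^j)$ by (10). The r-order is at most $\nu^{1/3}$.

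*Case $p\ge2$.* Here the constraints play no role. The run reduces to the two-variable quadratic iteration studied by Powell [14], and we include the argument for completeness.

In (6), take $\lambda_k=0$ and work in a plane contained in $T$. Let $B_0=\beta_0a_0a_0^\top$ with $\beta_0>0$ and $\|a_0\|=1$, and let $s_k=-(I+B_k)^{-1}d_k$. The left side of (7) vanishes. In the notation of Lemma 3.3, the vector $d_{k+1}=-B_ks_k$ is parallel to $a_k$ and has norm $\beta_k\cos\vartheta_k\|s_k\|$.

The line of $s_{k+1}$ makes an angle $\mathcal O(\beta_{k+1})$ with that of $a_k$, while $a_{k+1}\perp s_k$. Therefore

$$\vartheta_{k+1}=\pi/2-\vartheta_k+\mathcal O(\beta_{k+1}).$$

Choose $\vartheta_0=\pi/4$, and take $\beta_0$ and $d_0$ small. By induction and (8), we have $1/3\le\beta_{k+1}/\beta_k\le2/3$ and $|\vartheta_k-\pi/4|=\mathcal O(\beta_0)$ for all $k$. The run is admissible by Lemma 3.2. Since $\log(1/\omega_k)=\mathcal O(k^2)$, its r-order is one. □

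The runs just constructed have $H_k\to H_*$, so they satisfy the Dennis-Moré condition and converge q-superlinearly. Their tails have the same r-order, satisfy (3) with the same constants, and start arbitrarily close to $(w_*,H_*)$. A better initial guess therefore does not improve these orders.

Our last result uses no residuals and fixed rules for all parameters. With exact Hessians, both centering rules below give q-quadratic convergence [16, Theorem 4.3]. With secant updates, they give different orders.

**Theorem 4.4.** *Consider the problem*

$$\text{minimize }\ \tfrac12t^2+\tfrac13t^3+u+\tfrac12u^2\quad\text{subject to}\quad x=(1+t,u)\ge0,$$

*which satisfies Assumption 2.1 at $x_*=(1,0)$ with $p=1$ and $H_*=I$. Fix $\gamma\in(0,1]$. Apply Algorithm 2.1 with the PSB, DFP, or BFGS update and with*

$$H_0=(1+\gamma)I,\qquad r_k=0,\qquad\tau_k=1-\|F_k\|.$$

*There is $\epsilon>0$ such that, if $0<|t_0|<\epsilon$ and $1/2<u_0/|t_0|^{4/3}<2$, then the following statements hold.*

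1. *If $\mu_k=\|F_k\|^2$, the iterates converge to $x_*$ with r-order exactly $\rho\approx1.462$.*
2. *If $\mu_k=\|F_k\|^3$, they converge to $x_*$ with r-order exactly $(1+\sqrt5)/2\approx1.618$.*

**Proof:** All constants depend only on $\gamma$. Put $\bar H=\operatorname{diag}(1,1+\gamma)$.

*One iteration.* Suppose that $|t_k|$ and $u_k/|t_k|$ are small, and that $H_k=H_0$ or $\|H_k-\bar H\|\le\gamma/2$. Then $\|F_k\|/|t_k|$ is close to one. The matrix in (2) is close to a bounded triangular matrix with diagonal entries $(H_k)_{11}$ and $1$. Hence the step exists, and $\Delta x_k=\mathcal O(|t_k|)$.

The second row of (2) gives $(1+u_k)(u_k+\Delta u_k)=\mu_k+\mathcal O(u_k|t_k|)$, so $1-\alpha_k=\mathcal O(|t_k|)$. The first row gives $(H_k\Delta x_k)_1=-t_k+\mathcal O(t_k^2)$. Consequently,

$$u_{k+1}=\mu_k(1+\mathcal O(|t_k|))+\mathcal O(u_k|t_k|),\qquad t_{k+1}=-(B_ks_k)_1+\mathcal O(t_k^2). \tag{13}$$

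Let $\eta_k=(s_k)_2/(s_k)_1$ and $\gamma_k=(B_k)_{22}$. For $k=0$, (13) yields

$$t_1=\frac\gamma{1+\gamma}t_0+\mathcal O(t_0^2),\qquad|\eta_0|\asymp|t_0|^{1/3}.$$

By continuity of the update formulas, $H_1\to\bar H$ as $t_0\to0$.

For $k\ge1$, the secant equation reads $B_k(1,\eta_{k-1})^\top=(t_{k-1}+t_k,0)^\top$. By symmetry,

$$(B_k)_{12}=-\gamma_k\eta_{k-1},\qquad(B_k)_{11}=t_{k-1}+t_k+\gamma_k\eta_{k-1}^2.$$

Substituting in (13) and using $u_{k+1}=\mathcal O(t_k^2)$, we find

$$(H_k)_{11}t_{k+1}=t_{k-1}t_k+\gamma_k\eta_{k-1}^2t_k-\gamma_k\eta_{k-1}u_k+\mathcal O(t_k^2), \tag{14}$$

where $(H_k)_{11}\asymp1$ and $\gamma_k\asymp1$.

Each update formula is smooth, is invariant under a common scaling of $s$ and $y$, and leaves $H$ unchanged when $y=Hs$. Hence $\|H_{k+1}-H_k\|=\mathcal O(\|y_k-H_ks_k\|/\|s_k\|)$. For $k\ge1$ this gives

$$\|H_{k+1}-H_k\|=\mathcal O(|t_{k-1}|+|t_k|+|\eta_{k-1}|+|\eta_k|), \tag{15}$$

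as long as the right side is small.

*Part 1.* Put $L_k=\log(1/|t_k|)$, $K=L_0/3$, and $L_{-1}=2K$. Let $\{l_k\}$ be the sequence of Lemma 3.4. We show that, for a suitable constant $C$ and all large $K$,

$$|L_j-Kl_j|\le C\rho^j,\qquad\tfrac12<u_j\exp(2L_{j-1})<2,\qquad\|H_j-\bar H\|\le\gamma/2 \tag{16}$$

for all $j\ge1$. The computations above give (16) for $j=1$. The first two relations also hold for $j=0$.

Assume (16) up to $j=k$. By Lemma 3.4, there is $c>0$ such that $|t_j|$ and $u_j/|t_j|$ are at most $\exp(-cK\rho^j)$ for $0\le j\le k$. The same bound holds for $|t_j/t_{j-1}|$ when $2\le j\le k$, while $t_1/t_0$ is close to $\gamma/(1+\gamma)\le1/2$.

By (13), $u_j/t_{j-1}^2$ is close to one for $1\le j\le k+1$. Thus $|t_j/t_{j-1}|$ and $u_j/u_{j-1}$ are below $2/3$ for $1\le j\le k$, and

$$|\eta_{j-1}|\asymp u_{j-1}/|t_{j-1}|\asymp\exp(L_{j-1}-2L_{j-2}).$$

Up to $\mathcal O(1)$, the negative logarithms of the absolute values of the three explicit terms in (14) are therefore

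$$L_k+L_{k-1},\qquad L_k-2L_{k-1}+4L_{k-2},\qquad L_{k-1}+2L_{k-2}.$$

These are the three forms in (9). By Lemma 3.4 and (16), for large $K$ the term selected in (9) is more than twice as large as the other two terms and the remainder together. So no cancellation occurs, and $L_{k+1}$ equals the selected form up to a bounded error. Once $K$ is large, the bound on this error does not depend on $C$.

The differences $L_j-Kl_j$ thus satisfy the linear recurrence given by the matrices $A_j$, with bounded initial values and bounded forcing terms. The third statement of Lemma 3.4 gives

$$|L_{k+1}-Kl_{k+1}|=\mathcal O\Big(\sum_{j=0}^{k+1}\rho^j\Big)=\mathcal O(\rho^{k+1}),$$

with a constant independent of $C$ and $K$. We take $C$ to be at least this constant. This proves the first relation in (16) for $j=k+1$, and the second was obtained above.

It follows that $|\eta_k|\asymp u_k/|t_k|$ as well. Summing (15), we get

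$$\|H_{k+1}-H_1\|=\mathcal O\Big(\sum_{j\ge0}\exp(-cK\rho^j)\Big),$$

which tends to zero as $K\to\infty$. This proves the third relation and completes the induction. Since $\omega_k\asymp|t_k|$ and $L_k\asymp K\rho^k$, the r-order is $\rho$.

*Part 2.* Let $\phi=(1+\sqrt5)/2$. We repeat the induction with $\rho$ replaced by $\phi$ and with

$$l_0=l_1=3,\qquad l_2=5,\qquad l_{k+1}=l_k+l_{k-1}\quad(k\ge2).$$

The second relation in (16) is replaced by $u_j\le C_1^j|t_jt_{j-1}|$, for a sufficiently large constant $C_1$. It holds for $j=1$, since $u_1=\mathcal O(|t_0|^{7/3})$ by (13).

For $k=1$, the second term in (14) dominates, and $|t_2|\asymp|t_0|^{5/3}$. For $k\ge2$, the induction hypothesis gives $|\eta_{k-1}|=\mathcal O(C_1^k|t_{k-2}|)$. Relative to the first term of (14), the other two terms and the remainder are then

$$\mathcal O\big(C_1^{2k}t_{k-2}^2/|t_{k-1}|\big),\qquad\mathcal O\big(C_1^{2k}|t_{k-2}|\big),\qquad\mathcal O\big(|t_k/t_{k-1}|\big).$$

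These quantities are uniformly small for large $K$, because $l_{k-1}\le\frac53l_{k-2}$ and $l_k\ge\frac85l_{k-1}$. Hence $L_{k+1}=L_k+L_{k-1}+\mathcal O(1)$, which gives $|L_{k+1}-Kl_{k+1}|\le C\phi^{k+1}$.

For every $k\ge1$ we now have $|t_kt_{k-1}|=\mathcal O(|t_{k+1}|)$, and (13) gives

$$u_{k+1}=\mathcal O(|t_k|^3+u_k|t_k|)=\mathcal O\big(C_1^k|t_{k+1}t_k|\big).$$

This propagates the bound on $u_j$. The matrices are controlled by (15) as before. Thus $L_k\asymp K\phi^k$, and the r-order is $\phi$. □

The orders in Theorems 4.2 and 4.3 are worst cases over all problems and all residuals allowed by (3). We have not determined the worst case for runs with memory larger than $p$, or for runs restricted to exact linear solves.
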